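\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,stmaryrd,enumerate}
\newtheorem{fact}{Fact}
\renewcommand{\phi}{\varphi}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\bx}[1]{\llbracket #1\rrbracket}
\newcommand{\dm}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ve}{\varnothing}
\newcommand{\eps}{\varepsilon}
\newcommand{\Br}{\mathsf{Br}}
\newcommand{\Na}{\mathsf{Na}}
\newcommand{\wPa}{\mathsf{wPa}}
\newcommand{\sPa}{\mathsf{sPa}}
\newcommand{\Co}{\mathsf{Co}}
\newcommand{\Lb}{\mathcal{L}_{\mathrm{br}}}
\newcommand{\Ls}{\mathcal{L}_{\mathrm{sol}}}
\newcommand{\meet}{\mathrm{meet}}
\newcommand{\apart}{\mathrm{apart}}
\newcommand{\far}{\mathrm{far}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sS}{\mathsf{S}}

\begin{document}
\title{Reasoning about Better Responses in Zero-Sum Games Is Undecidable}
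\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Reasoning about Better Responses in Zero-Sum Games}
\institute{}
\maketitle

\begin{abstract}
The logic of preference and functional dependence (LPFD) is decidable over models in which strategy profiles may be missing and preferences may be partial. This paper studies it over ordinary two-player games, where neither is allowed. We prove that a small fragment, with quantifiers over strategies and one better-response operator for each player, is undecidable over zero-sum games. Its validities over finite zero-sum games are not recursively enumerable. Both results hold without predicate symbols, for generic payoffs, and in pure as well as mixed strategies. Over all two-player games in pure strategies, satisfiability in the same fragment is NEXPTIME-complete, but it becomes undecidable once a constant for Pareto optimality or for the core is added. We also classify the fragments given by operators for individual preference, and show that the logic which has best response, Pareto optimality and the core only as constants is decidable over finite two-player games.
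\end{abstract}

\section{Introduction}

The two-player matrix is the basic object of game theory, and modal logic has a natural way of describing it. One modality moves along a row, another along a column, and intersecting these moves with preference gives the better-response modalities which define Nash equilibrium \cite{BPR,vB,BGR}. Chen, Shi and Wang \cite{CSW} developed this idea into the logic LPFD by adding preferences to the logic of functional dependence (LFD) of \cite{BB}. They expressed Nash equilibrium and Pareto optimality in LPFD and the core in its hybrid extension, axiomatized both logics, and proved LPFD decidable.

These technical results concern models in which some strategy profiles may be unavailable and some outcomes incomparable. In an ordinary game, the players choose independently and rank all outcomes. Can the laws of ordinary games be decided, or at least axiomatized? With three players, independence alone gives undecidability, since it yields the product logic $\mathbf{S5}^3$ \cite{Maddux,HHK}. With two players it yields the decidable logic $\mathbf{S5}^2$, so the answer depends on the preferences. As far as we know, it has not been determined even for better responses in zero-sum games.

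In this paper we show that the answer in that case is negative. Let $\Lb$ be the language with quantifiers over each player's strategies and the two better-response operators. Our main result is the following (Theorem~\ref{thm:main} and Corollaries~\ref{cor:und} and~\ref{cor:re}).
\begin{quote}
\emph{$\Lb$ is undecidable over two-player zero-sum games, and no effective calculus is sound and complete for it over the finite ones. This remains so without predicate symbols, for matrices without ties, and for mixed strategies.}
\end{quote}
The predicate-free formulas speak only about who can profitably deviate to what. The minimax theorem and the interchangeability of equilibria are among them. The result implies that the calculi of \cite{CSW} cannot be extended to effective sound and complete calculi for finite two-player games.

We then locate the source of undecidability. Over \emph{all} two-player games, satisfiability in $\Lb$ is NEXPTIME-complete. More generally, adding operators for individual preference to LFD gives an undecidable logic of two-player games exactly when one player's preference can be inspected along both rows and columns (Theorem~\ref{thm:ind}). The zero-sum assumption has this effect, and so does a constant for Pareto optimality or the core. Without preference operators, the constants for best response, Pareto optimality and the core have a decidable logic over finite two-player games (Theorem~\ref{thm:sol}). Finally, unrestricted satisfiability in $\Lb$ with opposed preferences becomes decidable if we allow either missing profiles or incomparable outcomes (Theorem~\ref{thm:relax}).

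The main difficulty in the undecidability proof is that a row and a column share only one payoff, and that in a generic game no two payoffs are equal. We have to simulate several equality tests with this single number, in a way which survives perturbation of the payoffs. Surviving perturbation is also what lets the proof pass to mixed strategies.

\subsubsection{The structure of the paper.}
Section~\ref{sec:back} recalls LPFD and introduces the fragments we need. Section~\ref{sec:und} proves the undecidability results and Section~\ref{sec:dec} the decidability results. Related works are discussed in Section~\ref{sec:rel}. One proof is deferred to the appendix.

\subsubsection{Notations.}
The players are $1$ and $2$, and $i'$ is the opponent of $i$. Actions of $1$ are \emph{rows}, actions of $2$ are \emph{columns}, and a \emph{line} is a row or a column. Strategy profiles are also called \emph{cells}. A subset of a linear order is \emph{convex} if it contains every point between two of its points.

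\section{LPFD for Two-Player Games}\label{sec:back}

In this section, we recall the semantics of \cite{CSW} for two players and single out the models which are ordinary games.

\subsection{LPFD Interpreted in Matrices}

\begin{definition}[Models]
A \emph{PD-model} consists of disjoint sets $R$ and $C$ of rows and columns, an interpretation of the predicate symbols on $R\cup C$, a non-empty set $A\subseteq R\times C$, and preorders $\preceq_1,\preceq_2$ on $A$. It is a \emph{game model} if $A=R\times C$, both preorders are total, and $|R|,|C|\geq2$.
\end{definition}
Disjointness is harmless, since actions can be tagged with their owners. We write $\prec_i$ and $\simeq_i$ for strict preference and indifference, and $a=_Xb$ if the players in $X$ act alike in $a$ and $b$.

\begin{definition}[Language]
The formulas of LPFD are given by
\[\phi::=P\vec x\mid D_Xy\mid\top\mid\neg\phi\mid\phi\wedge\phi\mid\bx{X,Y,Z}\phi,\]
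where $\vec x$ is a string of players, $y$ is a player and $X,Y,Z\subseteq\set{1,2}$. At a cell $a\in A$:
\begin{itemize}
\item $P\vec x$ is true if the string of actions $a(\vec x)$ satisfies $P$;
\item $D_Xy$ is true if $a=_Xb$ implies $a=_{\set y}b$ for all $b\in A$;
\item $\bx{X,Y,Z}\phi$ is true if $\phi$ is true at all $b\in A$ such that $a=_Xb$, $a\preceq_yb$ for all $y\in Y$, and $a\prec_zb$ for all $z\in Z$.
\end{itemize}
\end{definition}
The dual operator is $\dm{X,Y,Z}$. Put $\D_X=\bx{X,\ve,\ve}$ and $\E_X=\dm{X,\ve,\ve}$. Thus $\E_1$ means ``somewhere in this row'', $\E_2$ ``somewhere in this column'', and $\E_\ve$ ``somewhere''. LFD is the fragment whose only modalities are the $\D_X$. In a game model, $D_Xy$ is true iff $y\in X$, so we ignore dependence atoms there.

For a finite real matrix $U$, let $G(U)$ be the zero-sum game with payoffs $U$ and $-U$. Let $G^\Delta(U)$ be its mixed extension, whose actions are probability distributions and whose preferences are given by expected payoff. With any interpretation of the predicates, both are game models, provided $U$ has at least two rows and two columns.

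\subsection{Nash Equilibrium, Pareto Optimality and the Core}

The \emph{better-response operators} are
\[\Diamond_i:=\dm{\set{i'},\ve,\set i}\qquad(i=1,2).\]
So $\Diamond_i\phi$ says that $i$ has a profitable unilateral deviation to a cell satisfying $\phi$. Note that $\Diamond_1$ looks along a column and $\Diamond_2$ along a row. The language $\Lb$ is built from the atoms $P\vec x$ and $\top$ by Boolean connectives and $\D_\ve,\D_1,\D_2,\Diamond_1,\Diamond_2$. A formula is \emph{predicate-free} if it has no atom $P\vec x$.

Following \cite{CSW}, best response, Nash equilibrium and weak and strong Pareto optimality are defined by
\begin{align*}
\Br_i&:=\neg\Diamond_i\top, & \wPa&:=\bx{\ve,\ve,\set{1,2}}\bot,\\
\Na&:=\Br_1\wedge\Br_2, & \sPa&:=\bx{\ve,\set1,\set2}\bot\wedge\bx{\ve,\set2,\set1}\bot.
\end{align*}
For example, the minimax theorem says that $\E_\ve\Na$ is true in every $G^\Delta(U)$, and interchangeability is the formula $\E_1\Na\wedge\E_2\Na\to\Na$.

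We add a constant $\Co$. It is true at $a$ if $\wPa$ is true at $a$ and neither player has an action all of whose outcomes she strictly prefers to $a$. This is the $\alpha$-core \cite{Aumann}. If a game is extended by a grand-coalition copy of each profile, as in the prisoners' dilemma example of \cite{CSW}, then $\Co$ holds at a profile iff its copy is in the core as defined there. Let $\Ls$ be LFD with the constants $\Br_1,\Br_2,\wPa,\sPa,\Co$.

A game model is \emph{competitive} if $\wPa$ is true at all its cells. Every zero-sum game is competitive.

\section{Undecidability of the Logic of Better Responses}\label{sec:und}

We reduce from the word problem for semigroups in four steps. First we rewrite it as a set of conditions on triples. Next we represent triples by lines of a matrix, so that each cell has to certify just one comparison. We then describe such matrices in $\Lb$ using predicates. Finally we define these predicates from the payoffs.

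\subsection{From Semigroups to Tables}

A \emph{quasi-identity} is a universally quantified implication from a finite conjunction of semigroup equations to an equation. We use the following consequence of the inseparability theorem of Gurevich and Lewis \cite{GL84}, which builds on \cite{G66}.

\begin{fact}\label{fact:GL}
No decidable set of quasi-identities contains all those which fail in some finite semigroup and none of those which hold in all semigroups.
\end{fact}
By naming subwords with new variables, we may assume that every premise has the form $ab=c$ and that the conclusion is $f=g$, where $a,b,c,f,g$ are variables and $f,g$ are distinct.

\begin{definition}[Table systems]
A \emph{table system} has finitely many unary function symbols, each with a \emph{type} $(i,j)$, where $i,j\in\set{1,2,3}$ and $i\neq j$, and finitely many \emph{tables}. A table is a conjunction of literals $F(v_i)=v_j$ or $F(v_i)\neq v_j$, where $(i,j)$ is the type of $F$, in which no symbol occurs twice. One table $T_0$ is \emph{initial}, and every other table has a \emph{key} in $\set{1,2,3}$.

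A \emph{solution} consists of sets $V_1,V_2,V_3$ and a map $F:V_i\to V_j$ for each symbol of type $(i,j)$, such that
\begin{itemize}
\item some triple in $V_1\times V_2\times V_3$ satisfies $T_0$;
\item if $T$ has key $j$, then each element of $V_j$ is the $j$th component of a triple which satisfies $T$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:table}
From a quasi-identity $\theta$ one can compute a table system $\mathcal T_\theta$ with the following properties. If $\mathcal T_\theta$ has a solution, then $\theta$ fails in some semigroup. If $\theta$ fails in a finite semigroup, then $\mathcal T_\theta$ has a finite solution.
\end{lemma}
\begin{proof}
Let $d,e$ be new letters. Take symbols $a_{12},a_{23},a_{13}$ for each variable $a$ of $\theta$ and for $a=e$, and symbols $d_{21},d_{32}$. The subscripts give the types. Writing a conjunction of positive literals as the set of its symbols, the tables are:
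\begin{enumerate}[(i)]
\item $\set{e_{12},d_{21},e_{23},d_{32}}$, once with key $1$ and once with key $2$;
\item $\set{a_{12},b_{23},c_{13}}$ with key $1$, whenever $ab=c$ is a premise of $\theta$ or one of the equations $ex=x$ and $xe=x$ for a variable $x$ of $\theta$;
\item the initial table $f_{12}(v_1)=v_2\wedge g_{12}(v_1)\neq v_2$.
\end{enumerate}
In a solution, (i) makes $e_{12}$ bijective and $e_{23}$ injective. By (ii), $x_{23}\circ e_{12}=x_{13}=e_{23}\circ x_{12}$ for each variable $x$. Put $\hat x=e_{12}^{-1}\circ x_{12}$. For a premise $ab=c$ we get
\[e_{23}\circ b_{12}\circ\hat a=b_{23}\circ e_{12}\circ\hat a=b_{23}\circ a_{12}=c_{13}=e_{23}\circ c_{12},\]
and so $\hat b\circ\hat a=\hat c$. By (iii), $\hat f\neq\hat g$. Hence $\theta$ fails in the semigroup of self-maps of $V_1$, composed from left to right.

Conversely, take an assignment refuting $\theta$ in a finite semigroup, and adjoin an identity. Let each $V_j$ be the resulting monoid, let $x_{ij}$ be right multiplication by the value of $x$, and let the symbols for $d$ and $e$ be identity maps. This is a solution, with $v_1=1$ in (iii).\qed
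\end{proof}

\subsection{From Tables to Gauged Matrices}

A \emph{gauge} on a linear order $L$ is a weakly increasing map $L\to\set{-2,-1,0,1,2}$. It tells roughly where a point lies relative to the convex set on which the gauge is zero.

Fix a table system. The \emph{row sorts} are its tables and the symbols $\sP_j,\sW_j$ for $j=1,2,3$. The \emph{column sorts} are its function symbols and $\sP'_j,\sW'_j,\sS_j$. We call the auxiliary sorts \emph{pins} ($\sP,\sP'$), \emph{walls} ($\sW,\sW'$) and \emph{spacers} ($\sS$). Walls will cut $L$ into pieces, which serve as the elements of $V_j$. Pins carry these pieces from one sort to another, and spacers ensure that a reading of $\pm2$ reaches past a wall.

\begin{definition}[Gauged matrices]
A \emph{gauged matrix} consists of a map $u:R\times C\to L$ into a linear order, a set of rows for each row sort, a set of columns for each column sort, and three gauges $g^s_1,g^s_2,g^s_3$ for each line $s$. The \emph{readings} at a cell $(r,c)$ are
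\[\alpha_j=g^r_j(u(r,c)),\qquad\beta_j=g^c_j(u(r,c)).\]
The cell satisfies $\meet_j$ if $\alpha_j=\beta_j=0$, it satisfies $\apart_j$ if $\alpha_j\beta_j<0$, and it satisfies $\far_j$ if $\alpha_j\beta_j<0$ and $|\alpha_j|=2$.
\end{definition}
A row and a column \emph{$j$-meet} if their common cell satisfies $\meet_j$. A row is \emph{$j$-valued} if it is a table row or a $\sP_j$-row. A column is \emph{$j$-valued} if its sort is a function symbol or $\sP'_j$.

\begin{definition}
A gauged matrix is \emph{correct} if it has a $T_0$-row and the following hold for all indices.
\begin{enumerate}[(G1)]
\item Each $j$-valued row $j$-meets some $\sP'_j$-column. Each $j$-valued column $j$-meets some $\sP_j$-row.
\item If $F$ has type $(j,k)$, each $\sP_j$-row $j$-meets some $F$-column. If $T$ has key $j$, each $\sP'_j$-column $j$-meets some $T$-row.
\item Each cell in a $j$-valued row and a $\sW'_j$-column, or in a $\sW_j$-row and a $j$-valued column, satisfies $\apart_j$. Each $\sW_j$-row $j$-meets some $\sW'_j$-column.
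\item Each cell in a $\sP_j$-row and an $\sS_j$-column satisfies $\apart_j$ and $|\beta_j|=2$. For both signs, each table row has a cell in an $\sS_j$-column with $(\alpha_j,\beta_j)=(\pm1,0)$, and each $\sS_j$-column has a cell in a $\sW_j$-row with $(\alpha_j,\beta_j)=(0,\pm1)$.
\item Each cell in a $T$-row and an $F$-column satisfies $\far_i\vee\meet_j$ if $T$ contains $F(v_i)=v_j$, and satisfies $\far_i\vee\far_j$ if $T$ contains $F(v_i)\neq v_j$.
\end{enumerate}
\end{definition}

Overlap of convex sets is not transitive. The next lemma shows that it nevertheless behaves like equality in a correct matrix.

\begin{lemma}\label{lem:val}
In a correct gauged matrix there is, for each $j$, a map $\val_j$ on the $j$-valued lines such that for all $j$-valued rows $r$ and columns $c$:
\begin{enumerate}[(1)]
\item if $(r,c)$ satisfies $\meet_j$, then $\val_j(r)=\val_j(c)$;
\item if $r$ is a table row and $(r,c)$ satisfies $\far_j$, then $\val_j(r)\neq\val_j(c)$.
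\end{enumerate}
\end{lemma}
\begin{proof}
We drop the index $j$. Let $K(s)$ be the convex set on which $g^s$ is zero. If $(r,c)$ satisfies $\apart$, then $K(r)$ and $K(c)$ lie on opposite sides of $u(r,c)$ and are disjoint. Let $B$ be the union of the sets $K(w)$ for the $\sW$-rows $w$. For $x,y\in L\setminus B$, write $x\approx y$ if no point of $B$ lies between them. This is an equivalence relation.

If $r$ is a valued row and $c$ a valued column, call each point of $K(r)\cap K(c)$ an \emph{anchor} of $r$ and of $c$. By (G1) each valued line has an anchor, and by (G3) no anchor lies in $B$.

We claim that any two anchors of a line are equivalent. For a column $c$ this holds because $K(c)$ is convex and disjoint from $B$. For a row $r$, suppose $x<b<y$, where $x,y$ are anchors of $r$ and $b\in K(w)$ for a $\sW$-row $w$. The set $K(w)$ is convex and omits $x$ and $y$. So it lies between them, and $K(w)\subseteq K(r)$. By (G3), $K(w)$ intersects $K(w')$ for some $\sW'$-column $w'$, while $K(r)\cap K(w')=\ve$. This is a contradiction.

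Let $\val(s)$ be the class of the anchors of $s$. Then (1) holds, since $u(r,c)$ is an anchor of both lines.

For (2), suppose that $\alpha=2$ and $\beta<0$ at $(r,c)$. The other case follows by reversing $L$ and negating all gauges. Let $x$ be an anchor of $r$. By (G1), $c$ has an anchor $y\in K(p)$ for some $\sP$-row $p$. By (G4), there are an $\sS$-column $s$, a point $z\in L$ and a point $b\in B$ with
\[g^r(z)=1,\qquad g^s(z)=0,\qquad g^s(b)=1.\]
Monotonicity of the gauges gives $x<z<b$ and $z<u(r,c)<y$. In particular $g^s(y)\geq0$. Now let $t=u(p,s)$. By (G4), either $g^p(t)>0$ and $g^s(t)=-2$, or $g^p(t)<0$ and $g^s(t)=2$. In the first case $y<t$, so $g^s(y)=-2$, which is impossible. In the second case $b<t<y$. Hence $x<b<y$ and $\val(r)\neq\val(c)$.\qed
\end{proof}

Call a gauged matrix \emph{integral} if it is finite, each line has exactly one sort, $L=\mathbb Z$, and each gauge has the form $g(x)=-2+|\set{k:t_k<x}|$ for four \emph{thresholds} $t_1,\dots,t_4\in\mathbb Z+\frac12$.

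\begin{lemma}\label{lem:gauge}
If there is a correct gauged matrix, then the table system has a solution. If the table system has a finite solution, then there is a correct integral gauged matrix.
\end{lemma}
\begin{proof}
Given a correct matrix, let $V_j$ be the range of $\val_j$. By (G1), used at most twice, each element of $V_j$ is the value of a $\sP_j$-row and of a $\sP'_j$-column. For $F$ of type $(i,j)$ and $v\in V_i$, use (G2) to choose an $F$-column $c$ with $\val_i(c)=v$, and put $F(v)=\val_j(c)$.

Let $r$ be a $T$-row, let $F$ of type $(i,j)$ occur in $T$, and let $c$ be the $F$-column chosen for $\val_i(r)$. By Lemma~\ref{lem:val}, $(r,c)$ does not satisfy $\far_i$. So it satisfies the other disjunct in (G5), and by the same lemma the literal for $F$ is true of $(\val_1(r),\val_2(r),\val_3(r))$. This triple therefore satisfies $T$. By (G2) and the existence of a $T_0$-row, we have a solution.

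Conversely, take a finite solution. Each $V_j$ is non-empty, so let $V_j=\set{1,\dots,n_j}$. The gauge with \emph{centre} $m$ and \emph{radius} $\rho$ has the thresholds $m\pm\frac12$ and $m\pm(\rho+\frac12)$. Create the following lines:
\begin{itemize}
\item a $T$-row for each triple satisfying $T$, and, for $F$ of type $(i,j)$, an $F$-column for each triple with $F(v_i)=v_j$, in both cases with centres $6v_1,6v_2,6v_3$;
\item a $\sP_j$-row and a $\sP'_j$-column with $j$th centre $6v$, for each $v\in V_j$;
\item for $0\leq v\leq n_j$, an $\sS_j$-column with $j$th centre $6v+3$, and a $\sW_j$-row and a $\sW'_j$-column for each of the $j$th centres $6v+2$ and $6v+4$.
\end{itemize}
Unspecified centres are $0$. Table rows have radius $3$ in all gauges, and all other lines have radius $1$.

Let $m_j$ and $m'_j$ be the $j$th centres of a row and a column. Define their entry according to their sorts.
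\begin{itemize}
\item If both are $j$-valued and one is a pin, or if the sorts are $(\sW_j,\sW'_j)$ or $(\sW_j,\sS_j)$, take $m_j$. For a table row and an $\sS_j$-column, take $m'_j$. These entries supply all cells whose existence is demanded in (G1)--(G4).
\item If (G3) or (G4) requires $\apart_j$, take the integer next to $m_j$ in the direction of $m'_j$. This works because $|m_j-m'_j|\geq2$ in (G3) and $|m_j-m'_j|\geq3$ in (G4).
\item Suppose the sorts are $T$ and $F$, where $F$ has type $(i,j)$ and occurs in $T$. If $m_i\neq m'_i$, take the integer next to $m'_i$ in the direction of $m_i$. Its distance from $m_i$ is at least $5$, so $\far_i$ holds. If $m_i=m'_i$ and the literal is positive, then $m_j=m'_j$, and we take this number. If $m_i=m'_i$ and the literal is negative, then $m_j\neq m'_j$, and we obtain $\far_j$ as before.
\end{itemize}
These cases are disjoint. All other entries are unconstrained and are set to $0$.\qed
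\end{proof}

\subsection{Gauged Matrices in LPFD}

A row can store its thresholds as payoffs against special columns, where the operator $\Diamond_2$ can find them. Columns can do the same with $\Diamond_1$.

Take a unary predicate for each sort. Add \emph{marker} predicates $M_{jk}$ for rows and $M'_{jk}$ for columns, with $1\leq j\leq3$ and $1\leq k\leq4$. Row predicates are always applied to player $1$ and column predicates to player $2$, so we omit their arguments. At a cell of a game model, put
\begin{equation}\label{eq:read}
\alpha_j=-2+|\set{k:\Diamond_2M'_{jk}\text{ is true}}|,\qquad
\beta_j=2-|\set{k:\Diamond_1M_{jk}\text{ is true}}|.
\end{equation}
Every condition $\chi$ on the readings is then a Boolean combination of formulas of $\Lb$. So correctness for $\mathcal T_\theta$ is expressed by the conjunction $\Psi_\theta$ of $\E_\ve T_0$ and finitely many formulas of the forms
\[\D_\ve(P\wedge Q\to\chi),\qquad\D_\ve(P\to\E_1(Q\wedge\chi)),\qquad\D_\ve(Q\to\E_2(P\wedge\chi)),\]
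where $P$ is a row sort and $Q$ a column sort. A cell is \emph{sorted} if its row and its column both have a sort.

\begin{lemma}\label{lem:sound}
If $\Psi_\theta$ is true in a game model whose sorted cells are weakly Pareto optimal, then $\theta$ fails in some semigroup.
\end{lemma}
\begin{proof}
For sorted cells, put $a\leq b$ if $a\preceq_1b$ and $b\preceq_2a$. This preorder is total: $a\prec_1b$ implies $b\preceq_2a$ by weak Pareto optimality, and the case $a\simeq_1b$ follows from the totality of $\preceq_2$. Let $L$ be its quotient and $u$ the quotient map.

For a fixed row $r$, the set of sorted cells $a$ such that $a\prec_2(r,c)$ for some $M'_{jk}$-column $c$ is upward closed under $\leq$. For a fixed column $c$, the set of sorted cells $a$ such that $a\prec_1(r,c)$ for some $M_{jk}$-row $r$ is downward closed. Counting membership in these sets as in \eqref{eq:read} therefore defines gauges on $L$, whose readings are those of \eqref{eq:read}. By $\Psi_\theta$, the lines which have a sort form a correct gauged matrix. Apply Lemmas~\ref{lem:gauge} and~\ref{lem:table}.\qed
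\end{proof}

\begin{lemma}\label{lem:robust}
Suppose $\theta$ fails in a finite semigroup. Then there are $\kappa>0$ and a finite matrix $U_0$ with entries in $(-1,1)$, each line of which carries exactly one predicate, such that $\Psi_\theta$ is true in every game model with the following properties:
\begin{enumerate}[(1)]
\item a map $h$ sends a set $R^*$ of its rows onto the rows of $U_0$, and a set $C^*$ of its columns onto the columns of $U_0$;
\item each predicate is interpreted as the $h$-preimage of its extension in $U_0$;
\item on $R^*\times C^*$ the preferences are represented by real functions $u$ and $-u$ with $|u(r,c)-U_0(h(r),h(c))|<\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
Lemmas~\ref{lem:table} and~\ref{lem:gauge} give a correct integral gauged matrix. Add one line for each marker predicate. The entry of a sorted row $r$ in the $M'_{jk}$-column is the $k$th threshold of $g^r_j$. The entry of a sorted column $c$ in the $M_{jk}$-row is the $k$th threshold of $g^c_j$. Entries shared by two markers are $0$.

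In the resulting zero-sum game, \eqref{eq:read} gives the original readings at all sorted cells, and $\Psi_\theta$ uses no other readings. Each comparison involved is between an integer and an element of $\mathbb Z+\frac12$, so errors smaller than $\frac14$ do not affect it. Thus, with $\kappa=\frac14$, the map $h$ preserves sorts and readings. As it is surjective, it preserves the truth of $\Psi_\theta$. Finally, multiply the matrix and $\kappa$ by a small positive number.\qed
\end{proof}

\subsection{Eliminating the Predicates}

In this part, we define the predicates of $\Psi_\theta$ from the payoffs of a larger matrix $U$. We treat $G(U)$ and $G^\Delta(U)$ together. An \emph{action} is an action of the game under consideration, and a \emph{line} is a line of the matrix, that is, a pure action. We write $\sigma(F)$ for the probability which the action $\sigma$ gives to a set $F$ of lines. For opposing actions, $v(\sigma,\tau)=-v(\tau,\sigma)$ is the payoff to the owner of $\sigma$.

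An \emph{$i$-formula} is a Boolean combination of formulas $\E_i\psi$. In every game model its truth depends only on the action of $i$, so we may say that an action satisfies it. We first show how to define sets of lines approximately.

\begin{lemma}\label{lem:face}
For each $k\geq2$ one can compute predicate-free $i$-formulas $\zeta_{i1},\dots,\zeta_{ik}$ of $\Lb$, for $i=1,2$, with the following property. Let $U_1$ be a finite matrix with entries in $(-1,1)$, let $F_{i1},\dots,F_{ik}$ be sets of its lines owned by $i$, and let $0<\eps<1$. Then $U_1$ is a submatrix of a finite matrix $U_2$ with entries in $[-2,2]$ such that, for all $U$ sufficiently close to $U_2$, in both $G(U)$ and $G^\Delta(U)$:
\begin{enumerate}[(1)]
\item every line in $F_{il}$ satisfies $\zeta_{il}$;
\item every action $\sigma$ satisfying $\zeta_{il}$ has $\sigma(F_{il})>1-\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
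Put $m=4k+5$ and $\eta=\eps/12$. Call the lines of $U_1$ \emph{old}. Add lines $s_0,\dots,s_{m+1}$, where $s_d$ is a row for even $d$ and a column for odd $d$. List the given sets in a fixed order as $F_5,\dots,F_{2k+4}$, so that $F_d$ consists of lines opposing $s_d$, and put $F_{d+2k}=F_d$ for these $d$. The new entries are:
\begin{enumerate}[(a)]
\item $v(s_0,s_1)=0$, and $v(s_{d-1},s_d)=1+\eta$ for $2\leq d\leq m+1$;
\item $v(s,t)=\frac12$ for $s\in\set{s_0,s_1}$ and all opposing $t$ not covered by (a);
\item $v(s_{d-3},s_d)=1-\eta$, and $v(t,s_d)=1$ for $t\in F_d$, whenever $5\leq d<m$;
\item $v(s,t)=1$ for $s\in\set{s_m,s_{m+1}}$ and all opposing old $t$;
\item $0$ in all remaining places.
\end{enumerate}
Every line has a unique best response. The lines $s_0$ and $s_1$ are the best responses to each other. For $d\geq2$ the best response to $s_d$ is $s_{d-1}$. The best response to an old line is $s_m$ or $s_{m+1}$. Take $U$ so close to $U_2$ that these facts persist and each entry changes by less than $\eta/2$.

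\emph{Naming the new lines.} We construct formulas $\nu_d$, for $d<m$, satisfied by $s_d$ and by no other action of its owner. If $(\sigma,\tau)$ is an equilibrium, then
\[v(\sigma,\tau)\geq v(s_0,\tau)\geq v(s_0,s_1)\geq v(\sigma,s_1)\geq v(\sigma,\tau).\]
All these numbers are equal, so $\sigma=s_0$ and $\tau=s_1$. Hence we can take $\nu_0=\E_1\Na$ and $\nu_1=\E_2\Na$. For $2\leq d<m$, let $i$ own $s_d$, and put
\[\xi_d=\E_i(\nu_{d-1}\wedge\Br_{i'})\wedge\neg\nu_{d-2},\qquad
\nu_d=\E_i\bigl(\Br_i\wedge\D_{i'}(\Br_i\to\xi_d)\bigr).\]
By the list of best responses, $s_d$ is the only \emph{pure} action satisfying $\xi_d$. An action $\sigma$ satisfies $\nu_d$ iff it is a best response to some $\tau$ all of whose best responses satisfy $\xi_d$. This is true of $s_d$, with $\tau=s_{d+1}$. Conversely, if it is true of $\sigma$, then each line in the support of $\sigma$ is a best response to $\tau$ and so satisfies $\xi_d$. Hence $\sigma=s_d$.

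\emph{Defining the sets.} For $5\leq d<m$, let $i$ own $s_d$, and put
\[\chi_d=\E_{i'}(\nu_d\wedge\neg\Diamond_{i'}\nu_{d-3}).\]
An action $\sigma$ of $i'$ satisfies $\chi_d$ iff $v(\sigma,s_d)\geq v(s_{d-3},s_d)$ in $U$. By (c), all members of $F_d$ do. Suppose $\sigma$ does, and let $w$ be its weight outside $F_d\cup\set{s_{d-1},s_{d-3}}$. In $U_2$, the lines outside this set earn at most $\frac12$ against $s_d$. Computing in $U_2$, we get
\[1-2\eta<v(\sigma,s_d)\leq(1-w)(1+\eta)+\tfrac w2\leq1+\eta-\tfrac w2,\]
so $w<6\eta$. For $5\leq d\leq2k+4$, assign to $F_d$ the formula $\chi_d\wedge\chi_{d+2k}$. Since $k\geq2$, the two pairs of exceptional lines are disjoint. So an action satisfying this formula has weight less than $12\eta=\eps$ outside $F_d$. The formulas depend only on $k$.\qed
\end{proof}

The formula $\zeta_{il}$ may still be satisfied by mixtures of several lines of $F_{il}$. The next lemma excludes all mixtures which are not almost pure.

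\begin{lemma}\label{lem:pure}
For each predicate $P$ of $\Psi_\theta$ applied to player $i$, one can compute a predicate-free $i$-formula $P^\sharp$ of $\Lb$ such that the following holds. If $U_0$ and $\kappa$ are as in Lemma~\ref{lem:robust}, then there is a non-empty open set of matrices $U$ for which both $G(U)$ and $G^\Delta(U)$, with each $P$ interpreted by $P^\sharp$, have properties (1)--(3) of that lemma.
\end{lemma}
\begin{proof}
Choose $0<\delta<\min(\frac14,\frac\kappa{17})$ and put $\eps=\delta/40$. Extend $U_0$ to a matrix $U_1$ as follows. For each line $s$ of $U_0$, add an opposing \emph{probe} $s^*$ with $v(s^*,s)=\frac12$. For each player $i$, add a line $o_i$ with $v(o_i,s)=(1-\delta)/2$ for all opposing lines $s$ of $U_0$. All other new entries are $0$.

Apply Lemma~\ref{lem:face} to the extensions of the predicates in $U_0$, the set of probes of each player, and the sets $\set{o_i}$, padding with empty sets. Call the corresponding formulas $\zeta_P$, $\pi_i$ and $\omega_i$. They depend only on the list of predicates. Define
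\[P^\sharp=\zeta_P\wedge\E_i(\omega_{i'}\wedge\Diamond_{i'}\pi_{i'}).\]
Let $U$ range over an open neighbourhood of $U_2$ in which Lemma~\ref{lem:face} applies and each entry changes by less than $\eps$.

A line $s$ of $U_0$ carrying $P$ satisfies $P^\sharp$. Indeed, $s^*$ is a better response to it than $o_{i'}$, since $\delta/2>2\eps$.

Conversely, let $\sigma$ satisfy $P^\sharp$. Then there are $\tau$ satisfying $\omega_{i'}$ and $\tau'$ satisfying $\pi_{i'}$ with $v(\tau,\sigma)<v(\tau',\sigma)$. Condition $\sigma$ on the extension of $P$, obtaining $\tilde\sigma$. Likewise condition $\tau$ on $\set{o_{i'}}$ and $\tau'$ on the probes. Passing from $U$ to $U_2$ changes a payoff by less than $\eps$, and conditioning one action then changes it by less than $4\eps$. Therefore
\[\tfrac12(1-\delta)-9\eps<v(\tau,\sigma)<v(\tau',\sigma)<\tfrac12\max_s\tilde\sigma(s)+9\eps.\]
So some line $s$ carrying $P$ has $\tilde\sigma(s)>1-\delta-36\eps$, and hence $\sigma(s)>1-2\delta$. As $\delta<\frac14$, only one line can have this weight. Call it $h(\sigma)$.

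This defines $h$ on all actions which satisfy some $P^\sharp$. It fixes the lines of $U_0$, which gives (1). Each of these lines carries exactly one predicate, which gives (2). Replacing $\sigma$ by $h(\sigma)$ changes a payoff in $U_2$ by less than $8\delta$. So the error in (3) is less than $16\delta+\eps<\kappa$.\qed
\end{proof}

\subsection{The Undecidability Theorem}

\begin{theorem}\label{thm:main}
From a quasi-identity $\theta$ one can compute a predicate-free formula $\Phi_\theta$ of $\Lb$ such that:
\begin{enumerate}[(1)]
\item if $\theta$ holds in all semigroups, then $\Phi_\theta$ is not satisfiable in any competitive game model, finite or infinite;
\item if $\theta$ fails in a finite semigroup, then for some $m,n\geq2$ there is a non-empty open set $\mathcal U\subseteq\mathbb R^{m\times n}$ such that $\Phi_\theta$ is true in $G(U)$ and in $G^\Delta(U)$ for all $U\in\mathcal U$.
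\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Phi_\theta$ result from $\Psi_\theta$ by substituting $P^\sharp$ for each $P$. In any game model, $P^\sharp$ defines a set of actions of the appropriate player. So a model of $\Phi_\theta$ becomes a model of $\Psi_\theta$ when $P$ is interpreted by this set, and (1) follows from Lemma~\ref{lem:sound}. Part (2) follows from Lemmas~\ref{lem:robust} and~\ref{lem:pure}.\qed
\end{proof}

Call a class of game models \emph{rich} if, for all $m,n\geq2$ and a dense set of $U\in\mathbb R^{m\times n}$, it contains $G(U)$ or $G^\Delta(U)$. Examples are all game models, the finite ones, the zero-sum ones, and the mixed extensions of finite zero-sum games. The finite zero-sum games with pairwise distinct integer payoffs also form a rich class, since rational matrices can be rescaled.

\begin{corollary}\label{cor:und}
Let $\mathcal K$ be a rich class of game models.
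\begin{enumerate}[(1)]
\item If all members of $\mathcal K$ are competitive, then satisfiability in $\mathcal K$ is undecidable for predicate-free $\Lb$.
\item In any case, satisfiability in $\mathcal K$ is undecidable for predicate-free $\Lb$ extended by either $\wPa$ or $\sPa$, and hence for LPFD.
\end{enumerate}
\end{corollary}
\begin{proof}
For (1), the set of $\theta$ such that $\Phi_\theta$ is satisfiable in $\mathcal K$ separates the two sets in Fact~\ref{fact:GL}. For (2), use $\Phi_\theta\wedge\D_\ve\wPa$ or $\Phi_\theta\wedge\D_\ve\sPa$. Either new conjunct implies that the model is competitive, and both are true in zero-sum games.\qed
\end{proof}

\begin{corollary}\label{cor:re}
The predicate-free formulas of $\Lb$ valid in all finite zero-sum games are not recursively enumerable. Neither are the predicate-free formulas of LPFD valid in all finite two-player games. Both statements remain true for the mixed extensions of these games, and when each player's payoff entries are required to be pairwise distinct.
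\end{corollary}
\begin{proof}
In each case, satisfiability of a given formula in a game of a given size is expressed by a first-order sentence about the real field, and so is decidable \cite{Tarski}. Hence the satisfiable formulas are recursively enumerable. If the valid ones were too, satisfiability would be decidable, contrary to Corollary~\ref{cor:und}.\qed
\end{proof}

If predicates are allowed, the core can take the place of Pareto optimality.

\begin{corollary}\label{cor:core}
For $\Lb$ extended by $\Co$, satisfiability in game models and satisfiability in finite game models are undecidable.
\end{corollary}
\begin{proof}
Conjoin $\Psi_\theta$ with the statement that every sorted cell satisfies $\Co$. If the result is satisfiable, then $\theta$ fails in some semigroup by Lemma~\ref{lem:sound}. Suppose $\theta$ fails in a finite semigroup. Add to $G(U_0)$ a row and a column which carry no predicate and in which both players get $-2$. Now every action has an outcome worth $-2$, so all cells of $U_0$ satisfy $\Co$. By Lemma~\ref{lem:robust}, $\Psi_\theta$ is true. Apply Fact~\ref{fact:GL}.\qed
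\end{proof}

\section{Decidable Logics of Two-Player Games}\label{sec:dec}

In this section, we show how changing the language or the class of models restores decidability. Predicates are allowed throughout. We use the facts that two-variable first-order logic $\mathrm{FO}^2$ has the finite model property and that its satisfiability problem is in NEXPTIME \cite{GKV}.

\subsection{Operators for Individual Preference}

An \emph{individual operator} for player $y$ with \emph{scope} $X\in\set{\ve,\set1,\set2}$ is $\dm{X,\set y,\ve}$ or $\dm{X,\ve,\set y}$. There are twelve of them. A set $\mathcal O$ of individual operators is \emph{crossing} if, for some player $y$, it contains an operator for $y$ with scope $\set1$ and an operator for $y$ with scope $\set2$. The set $\set{\Diamond_1,\Diamond_2}$ is not crossing.

\begin{theorem}\label{thm:ind}
Consider LFD extended by a set $\mathcal O$ of individual operators. If $\mathcal O$ is crossing, then satisfiability in game models and satisfiability in finite game models are undecidable. Otherwise both are NEXPTIME-complete.
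\end{theorem}
\begin{proof}
Suppose $O_1,O_2\in\mathcal O$ are operators for $y$ with scopes $\set1,\set2$. In the definition of $\Psi_\theta$, replace \eqref{eq:read} by
\[\alpha_j=2-|\set{k:O_1M'_{jk}\text{ is true}}|,\qquad\beta_j=2-|\set{k:O_2M_{jk}\text{ is true}}|.\]
In every game model these are the readings of gauges on the quotient of $\preceq_y$, as in Lemma~\ref{lem:sound}. So satisfiability implies that $\theta$ fails in some semigroup. If $\theta$ fails in a finite semigroup, the formula is true when $y$ has the payoffs $U_0$. Here weak and strict operators agree, since no sorted entry equals a threshold. Fact~\ref{fact:GL} gives undecidability.

Now suppose that $\mathcal O$ is not crossing. The lower bound is inherited from $\mathbf{S5}^2$ \cite{Marx}, which has finite product models as a fragment of $\mathrm{FO}^2$. For the upper bound, let $\Gamma$ be the set of subformulas of $\phi$. For each $y$, fix a singleton $X_y$ such that the operators for $y$ in $\mathcal O$ have scope $\ve$ or $X_y$. The following constructions are made for both players, and we suppress the subscript $y$ on preferences and ranks.

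\emph{Ranked models.} In a \emph{ranked model}, the preference of $y$ on $R\times C$ is replaced by maps $\lambda,\mu$ into $\set{0,\dots,4|\Gamma|+1}$, with $\mu=0$ wherever $\lambda$ is even. Put $\rk^\ve=\lambda$ and $\rk^{X_y}=(\lambda,\mu)$, ordered lexicographically. A rank is \emph{open} if its last component is odd. The weak operator with scope $X$ leads from $a$ to the cells $b=_Xa$ with $\rk^X(a)\leq\rk^X(b)$. The strict operator requires in addition that these ranks are different or open.

A ranked model of $\phi$ gives a game model of $\phi$. Replace each action by copies indexed by $\mathbb N$. If the player in $X_y$ uses index $p$ and her opponent uses index $q$, give $y$ the lexicographically ordered payoff
\[\bigl(\lambda,\ p\cdot(\lambda\bmod2),\ \mu,\ q\cdot(\mu\bmod2)\bigr).\]
The projection is a surjective bounded morphism for all operators concerned. In particular, a step within an open rank is lifted by increasing $p$ for scope $\ve$ and by increasing $q$ for scope $X_y$.

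Conversely, take a game model of $\phi$, and let $X\in\set{\ve,X_y}$. Let $\Gamma^X$ consist of the formulas $\dm{X,\set y,\ve}\psi$ and $\dm{X,\ve,\set y}\psi$ with $\psi\in\Gamma$. Let $n^X(a)$ be the number of them which are false at $a$. Call $a$ \emph{$X$-rigid} if, for some $\psi\in\Gamma$, the weak formula is true at $a$ and the strict one is false. Put $e^X(a)=0$ if $a$ is $X$-rigid and $e^X(a)=1$ otherwise. Define $\lambda=2n^\ve+e^\ve$, and define $\mu=2n^{X_y}+e^{X_y}$ wherever $\lambda$ is odd.

Within an $=_X$-class, the set of true members of $\Gamma^X$ weakly decreases as preference increases. By totality, two cells of the class with the same $n^X$ agree on $\Gamma^X$, and if they are $X$-rigid, they are indifferent. It follows that for $a=_Xb$:
\begin{enumerate}[(i)]
\item if $a\preceq b$, then $\rk^X(a)\leq\rk^X(b)$;
\item if $\rk^X(a)=\rk^X(b)$, then $a$ and $b$ agree on $\Gamma^X$;
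\item if $\rk^X(a)=\rk^X(b)$ and this rank is not open, then $a\simeq b$;
\item if $\rk^X(a)$ is open, then $a$ is not $X$-rigid.
\end{enumerate}
By (i) and (iii), each witness for a diamond in the game model is a witness in the ranked model. Conversely, let $b$ satisfy $\psi$ and be a ranked witness at $a$. If its rank is greater, then $a\prec b$ by (i). If the ranks are equal, the weak formula is true at $b$, and hence at $a$ by (ii). If they are also open, the strict formula is true at $a$ by (iv). By induction, the two models agree on $\Gamma$.

The existence of a ranked model of $\phi$ is expressed by an $\mathrm{FO}^2$-sentence of polynomial size. It has one variable for rows, one for columns, and a binary predicate for each subformula and each rank. This gives the upper bound for satisfiability.

\emph{Finite models.} Starting from a finite game model, use $(\lambda,\mu)$ itself as the payoff of $y$. The new relations are contained in the ranked ones, so false diamonds remain false. Suppose a diamond with scope $X$ and argument $\psi$ is true at $a$. Choose a best $\psi$-cell $b$ in the $=_X$-class of $a$. It is $X$-rigid, so its rank is not open. Either $\rk^X(a)<\rk^X(b)$, and $b$ has a greater new payoff, or the ranks are equal. In the latter case $a\simeq b$ by (iii), so the diamond is weak, and the new payoffs are equal. Thus $b$ remains a witness.

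Hence $\phi$ has a finite game model iff it has one with at most $(4|\Gamma|+2)^2$ payoff levels for each player. Game models with this many levels are again described by a polynomial $\mathrm{FO}^2$-sentence, and the finite model property of $\mathrm{FO}^2$ completes the proof.\qed
\end{proof}

\subsection{The Logic of the Solution Concepts}

By Corollaries~\ref{cor:und} and~\ref{cor:core}, adding Pareto optimality or the core to $\Lb$ destroys decidability. In finite games we can have all the solution concepts together if we keep only \emph{best} responses. The reason is that the Pareto frontier merges the two preference scales into one linear order, on which each action has to remember only one point.

\begin{theorem}\label{thm:sol}
Satisfiability of $\Ls$-formulas in finite game models is decidable.
\end{theorem}
\begin{proof}
Consider a finite game model. Let $L_1$ and $L_2$ be disjoint copies of the sets of indifference classes of the two players. The letters $x,x'$ range over $L_1$ and $y,y'$ over $L_2$. Call $(x,y)$ \emph{attainable} if some cell is at least as good as $x$ for player $1$ and at least as good as $y$ for player $2$.

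There is a linear order $<$ on $L_1\cup L_2$ which lists $L_1$ from worst to best, lists $L_2$ from best to worst, and satisfies
\[x<y\quad\text{iff}\quad(x,y)\text{ is attainable}.\]
To obtain it, insert each $y$ into the gap after the best $x$ for which $(x,y)$ is attainable. This is consistent with the required order on $L_2$, since that $x$ weakly improves as $y$ worsens.

Let $w_i\in L_i$ be the maximin level of $i$. Suppose that a cell has levels $(x,y)$, that $m$ is the greatest $L_1$-level in its column, and that $n$ is the least $L_2$-level in its row. Then at this cell:
\begin{equation}\label{eq:const}
\begin{array}{lcl}
\Br_1&\text{ iff }&x=m;\\
\Br_2&\text{ iff }&y=n;\\
\wPa&\text{ iff }&\text{there are no }x',y'\text{ with }x<x'<y'<y;\\
\sPa&\text{ iff }&\text{there is no }(x',y')\neq(x,y)\text{ with }x\leq x'<y'\leq y;\\
\Co&\text{ iff }&\wPa\text{ holds, }w_1\leq x\text{ and }y\leq w_2.
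\end{array}
\end{equation}

We may assume that the only modalities in $\phi$ are $\D_1$ and $\D_2$. A \emph{type} is a truth assignment to the subformulas of $\phi$ which respects the Boolean connectives and makes $\psi$ true whenever it makes $\D_i\psi$ true. Its \emph{$i$-part} is its restriction to the formulas $\D_i\psi$ and the atoms $P\vec x$ which do not mention $i'$.

A \emph{plan} consists of a finite linear order partitioned into $L_1$ and $L_2$, elements $w_i\in L_i$, and two sets $\mathcal R$ and $\mathcal C$. A member of $\mathcal R$ consists of a $1$-part, an element $n\in L_2$, and a bit saying whether it is \emph{safe}. A member of $\mathcal C$ consists of a $2$-part, an element $m\in L_1$, and such a bit. An \emph{entry} for $(r,c)\in\mathcal R\times\mathcal C$ is any triple $(t,x,y)$ such that:
\begin{itemize}
\item $t$ is a type with the parts of $r$ and $c$, and evaluates constants as in \eqref{eq:const};
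\item $x<y$, $x\leq m$ and $n\leq y$;
\item $w_1\leq x$ if $r$ is safe, and $y\leq w_2$ if $c$ is safe.
\end{itemize}
The plan is \emph{good} if:
\begin{enumerate}[(1)]
\item $\mathcal R$ and $\mathcal C$ have safe members, every pair has an entry, and some entry makes $\phi$ true;
\item each $r\in\mathcal R$ has, against suitable members of $\mathcal C$, an entry with $y=n$, an entry with $x\leq w_1$, and an entry falsifying $\psi$ for each $\D_1\psi$ which is false in its part;
\item each $c\in\mathcal C$ likewise has an entry with $x=m$, an entry with $w_2\leq y$, and an entry falsifying $\psi$ for each $\D_2\psi$ which is false in its part;
\item whenever $x<y$, some entry $(t,x',y')$ has $x\leq x'$ and $y'\leq y$.
\end{enumerate}
A finite model of $\phi$ gives a good plan: record the data of each line, and call it safe if it guarantees its owner's maximin level.

Conversely, take a good plan. For a sufficiently large $k\geq2$, list all entries of each pair with indices in $\mathbb Z_k$, allowing repetitions. Form a game with rows $\mathcal R\times\mathbb Z_k$ and columns $\mathcal C\times\mathbb Z_k$, and give the cell $((r,p),(c,q))$ the entry of $(r,c)$ with index $p+q$. Atoms are read off the types. Player $1$ prefers greater $x$, and player $2$ prefers smaller $y$.

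Every copy of a line contains all entries of that line. By (1)--(3), the elements $m,n,w_1,w_2$ therefore have their intended meanings. By (4), attainability coincides with $<$. So \eqref{eq:const} gives the actual truth values of the constants. An induction using (2) and (3) now shows that each cell realizes its type. Hence $\phi$ is satisfied.

There are finitely many types, so $\mathcal R$ and $\mathcal C$ are given by a fixed finite number of subsets of the linear order. Goodness is a first-order condition on these subsets. The existence of a good plan is thus an instance of satisfiability for monadic second-order logic over finite linear orders, which is decidable \cite{Buchi}.\qed
\end{proof}

\subsection{Dependence and Incomparability}

PD-models relax ordinary games in two ways. Each relaxation by itself removes the undecidability in Corollary~\ref{cor:und}(1). Say that the preferences in a PD-model are \emph{opposed} if $\preceq_2$ is the converse of $\preceq_1$.

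\begin{theorem}\label{thm:relax}
Satisfiability in $\Lb$ is decidable over each of the following classes, with no restriction on the size of models:
\begin{enumerate}[(1)]
\item PD-models with opposed total preferences and arbitrary $A\subseteq R\times C$;
\item PD-models with opposed, possibly partial, preferences and $A=R\times C$.
\end{enumerate}
\end{theorem}
The proof unravels a model until the opposition of preferences imposes no constraint. It is given in the appendix.

\section{Related Works and Conclusion}\label{sec:rel}

\subsection{Related Works}

\noindent\textbf{Comparison with \cite{CSW} and with logics of matrix games.}
The operators of this paper come from \cite{CSW}, and the modal definition of Nash equilibrium by intersecting choice with preference is older \cite{BGR,BPR,vB}. The decidability proof in \cite{CSW} builds tree-like models, and Theorem~\ref{thm:relax} uses unraveling in the same spirit. The familiar undecidability of logics of full strategic games comes from products of three dimensions \cite{Maddux,HHK} and does not involve preferences. Here there are only two dimensions, and a single payoff function does the work. LFD also becomes undecidable when equality between variables is added \cite{GP}. Our formulas have no equality, dependence atoms or nominals.

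\medskip
\noindent\textbf{Comparison with two-variable logics.}
$\mathrm{FO}^2$ is decidable with one linear order \cite{Otto} and undecidable with three equivalence relations \cite{KO}. With two total preorders, its finite satisfiability problem is undecidable \cite{SZ}. These results suggest the contrast between the one point stored by each action in Theorem~\ref{thm:sol} and the three values stored in Section~\ref{sec:und}. They do not apply directly, because preferences order pairs of actions, and $\Lb$ can compare the data of a row and a column only through their common cell. Lemma~\ref{lem:val} overcomes this restriction. The coding of semigroups by typed constraints in Lemma~\ref{lem:table} follows an idea from database dependency theory \cite{GL82}, and the cyclic distribution of entries in Theorem~\ref{thm:sol} is a standard device for two-variable logics.

\subsection{Conclusion and Future Work}

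We have shown that the laws of better response in finite zero-sum games admit no effective axiomatization, in pure or in mixed strategies. For general two-player games in pure strategies, better responses have a decidable logic, and over finite games so do Nash equilibrium, Pareto optimality and the core. The combination of the two languages is undecidable.

Our positive results leave several questions open. We do not know whether $\Lb$ or $\Ls$ is decidable over the mixed extensions of arbitrary finite two-player games, where Nash's existence theorem is a validity. The complexity of the problem in Theorem~\ref{thm:sol}, and its analogue for infinite games, also remain to be determined.

\section*{Appendix}

\subsection*{Proof of Theorem~\ref{thm:relax}}

\noindent\textbf{(1)} A formula is satisfiable in a PD-model with total preferences iff its relativization to a new binary predicate, conjoined with that predicate, is satisfiable in a game model. Indeed, we may add the missing cells, and extra actions if necessary, and extend the preferences arbitrarily to total preorders. This condition is decidable by Theorem~\ref{thm:ind}. It remains to show that the preferences can be made opposed.

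By the L\"owenheim--Skolem theorem, take a countable model with total preferences. View its cells as the edges of a bipartite graph on the actions. Replace each connected component by its universal covering tree, and pull back the atoms. The edges at a vertex correspond bijectively to the edges at its image.

Assign rational payoffs to the edges, working outwards from a root in each tree. When a vertex is reached, at most one of its edges has a payoff. Choose the others so that, at a column, the payoffs represent the original $\preceq_1$ on that column, and at a row, their negatives represent the original $\preceq_2$. This is possible because a countable total preorder has a rational representation, which can be translated to take a prescribed value at one point. We obtain a zero-sum PD-model. The covering map is a surjective bounded morphism for all operators of $\Lb$, so it preserves truth.

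\medskip
\noindent\textbf{(2)} Let $\Gamma$ be the set of subformulas of $\phi$. Call a labelling of a product $R\times C$ by subsets of $\Gamma$ \emph{good} if it respects the semantics of atoms, Boolean connectives and the $\D_X$, some label contains $\phi$, and the following holds:
\begin{itemize}
\item[(\dag)] if $\Diamond_i\psi$ is in the label of $a$, then there is $b=_{\set{i'}}a$ with $\psi$ in its label such that, for every $\Diamond_i\chi\in\Gamma$, if $\chi$ or $\Diamond_i\chi$ is in the label of $b$, then $\Diamond_i\chi$ is in the label of $a$.
\end{itemize}
The existence of a good labelling is expressible in $\mathrm{FO}^2$, and so is decidable. By transitivity, every model of $\phi$ on a product gives one.

Conversely, start with a good labelling and add copies of actions in $\omega$ stages, labelling each cell like its original. At each stage, consider every cell $a$ present at the start of the stage and every $\Diamond_i\psi$ in its label. Choose $b$ by (\dag) for the original of $a$, and add a new copy of $i$'s action in $b$. Draw an \emph{$i$-arrow} from $a$ to the cell formed by this copy and the action of $i'$ in $a$.

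Each cell receives at most one arrow, and arrows lead to later stages. So the arrows form a forest. In each tree, the cells on a given line form a connected subtree. To see this, note that a cell on the line which has no parent on the line is either the root or the cell created together with that line. Both cannot occur in one tree, since the lines of the root exist before its descendants are created.

Let $\preceq_1$ be the reflexive transitive closure of the $1$-arrows and the reversed $2$-arrows. It is a partial order, since the arrows form a forest. Let $\preceq_2$ be its converse. If $a\prec_ib$ and $a=_{\set{i'}}b$, then the path between $a$ and $b$ stays on their common line, and so consists of forward $i$-arrows. By (\dag), if $\Diamond_i\chi\in\Gamma$ and $\chi$ is in the label of $b$, then $\Diamond_i\chi$ is in the label of $a$. Conversely, each diamond in a label has a witness at the end of an arrow. By induction, truth agrees with the labels, and $\phi$ is satisfied.\qed

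\end{document}
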